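# Asymptotically O(1/ε) projections suffice for variational inequalities with Lipschitz, weakly continuous, globally pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J20, 65K15, 90C60

**Keywords:** Variational inequality; Pseudomonotone operator; Extragradient method; Projection complexity; Strong convergence

**Abstract.** We study how many projections onto the feasible set are needed to reach residual $\varepsilon$ in a pseudomonotone variational inequality. The known bound has order $\varepsilon^{-2}$. Let the operator be pseudomonotone and $L$-Lipschitz on a real Hilbert space and sequentially weakly continuous on the feasible set, and let a solution lie within distance $R$ of the starting point. We show that $280LR/\varepsilon+n_0$ projections and $O((LR/\varepsilon)^7)$ operator evaluations suffice for $\varepsilon\le LR$, where $n_0$ depends on the problem but not on $\varepsilon$. If the operator has no feasible zero, a restarted anchored method with one projection and two evaluations per iteration converges strongly, and its residual is $O(1/n)$. Lower bounds for deterministic methods in infinite dimension show that the exponent $1$ is optimal. They also show that the exponent $2$ cannot be lowered if pseudomonotonicity is weakened to the Minty condition.

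## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $F:\mathcal H\to\mathcal H$, the variational inequality problem asks for $p\in C$ such that

$$\langle Fp,x-p\rangle\ge0,\quad\forall x\in C. \tag{1}$$

Its solution set is written $\mathrm{VI}(C,F)$. We measure the accuracy of $x\in C$ by

$$\operatorname{res}(x)=\operatorname{dist}\big(0,Fx+N_C(x)\big),$$

where $N_C(x)$ is the normal cone. This quantity vanishes exactly at solutions and dominates the natural residual $\|x-P_C(x-Fx)\|$. Our purpose is to find out how many projections onto $C$ are needed to obtain $\operatorname{res}(x)\le\varepsilon$ when $F$ is pseudomonotone and Lipschitz continuous.

The extragradient method of Korpelevich [1],

$$t_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=P_C(x_n-\tau Ft_n),$$

uses two projections per iteration. Tseng [2] removed one of them, and Censor, Gibali and Reich [3] replaced it by a projection onto a half-space $T_n\supset C$. In search of faster convergence, Guo, Cai and Tan [4] studied the scheme

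$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ t_n=P_C(w_n-\frac{\tau_n}{\eta}Fw_n),\quad z_n=P_{T_n}(w_n-\tau_nFt_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTz_n,\end{cases}$$

where $T$ encodes an additional fixed point constraint. Their operator is pseudomonotone and Lipschitz on $\mathcal H$ and sequentially weakly continuous on bounded subsets of $C$. The evidence for speed in [4] is numerical and concerns $T=I$, which is the case considered here.

Passing from two projections to one saves a constant factor. Without further assumptions, such as an error bound, the best total known to us is the $O(\varepsilon^{-2})$ of Dang and Lan [5]. Their analysis, like the basic estimate in [4], uses pseudomonotonicity only through the Minty condition

$$\langle Fx,x-p\rangle\ge0,\quad\forall x\in C,\ p\in\mathrm{VI}(C,F). \tag{2}$$

Halpern anchoring [6] lowers the order to $\varepsilon^{-1}$ for monotone and comonotone problems [7–10], but pseudomonotone operators need not belong to these classes. Methods with far fewer projections than evaluations are known in convex minimization [11].

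We prove the following results for Lipschitz operators.

1. Suppose that $F$ is pseudomonotone on $C$ and that the constraint is active, in the sense that the number $\kappa$ in (5) is positive. Then Algorithm 1 converges strongly with residual $O(1/n)$, without knowing $\kappa$ (Theorem 1).
2. Suppose that $F$ is pseudomonotone on $\mathcal H$ and has a zero in $C$. Then Algorithm 2 needs $O(1/\varepsilon)$ projections and $O(\varepsilon^{-7})$ evaluations (Theorem 2).
3. Under the assumptions of [4] with $T=I$, one of these cases always occurs. Hence each such problem is solved with $O(1/\varepsilon)$ projections, including an additive constant that depends on the problem (Theorem 3).
4. For deterministic methods in infinite dimension, the exponent $1$ is optimal, and (2) alone allows no exponent below $2$ (Theorem 4).

Two consequences of pseudomonotonicity drive the proofs. Under an active constraint, $F$ is almost monotone on approximate solutions (Lemma 4). This is a quantitative, derivative-free relative of the first-order condition in [12]. In the other case, a finite test on the directions of $F$ identifies points whose convex combinations are approximate zeros (Lemma 6).

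The remaining tools are borrowed. The step of Algorithm 1 adapts the anchored scheme of [9,10]. Its anchor update is that of Solodov and Svaiter [13], and restarting after a violated inequality is in the spirit of [14]. The perturbation of a test point in Lemma 4(a) resembles an argument of Vuong [15]. Algorithm 2 combines the acceleration of Auslender and Teboulle [16], Haugazeau's method [17], and normalized steps from quasiconvex minimization [18]. The lower bounds use chain constructions as in [19,20].

## 2. Preliminaries

The operator $F$ is *$L$-Lipschitz* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$. It is *pseudomonotone on* $D\subset\mathcal H$ if

$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0,\quad\forall x,y\in D.$$

By contraposition, the same implication then holds with both inequalities strict. It is *sequentially weakly continuous on $C$* if $x_n\in C$ and $x_n\rightharpoonup x$ imply $Fx_n\rightharpoonup Fx$.

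For $x\in C$, let $N_C(x)=\{\nu:\langle\nu,c-x\rangle\le0\ \forall c\in C\}$. The operator $N_C$ is monotone, and

$$\langle Fx,c-x\rangle\ge-\operatorname{res}(x)\|c-x\|,\quad\forall x,c\in C. \tag{3}$$

We need three standard lemmas.

**Lemma 1** ([21]). *The map $P_C$ is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_C(z)$. The function $d_C=\operatorname{dist}(\cdot,C)$ is convex, and $\frac12d_C^2$ is convex with $1$-Lipschitz gradient $I-P_C$.*

**Lemma 2** ([22]). *Let $F$ be continuous and pseudomonotone on $C$. A point $p\in C$ solves (1) if and only if $\langle Fx,x-p\rangle\ge0$ for all $x\in C$.*

Under these assumptions $\mathrm{VI}(C,F)$ is therefore closed and convex, and

$$\langle u,x-p\rangle\ge0,\quad\forall x\in C,\ u\in Fx+N_C(x),\ p\in \mathrm{VI}(C,F). \tag{4}$$

**Lemma 3** ([23]). *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-\alpha_k)s_k+\alpha_kb_k+\gamma_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$, $\limsup b_k\le0$, $\gamma_k\geq 0$ and $\sum\gamma_k<\infty$. Then $s_k\to0$.*

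## 3. Main results

Fix a starting point $x_0\in\mathcal H$. We work under the following conditions.

**Condition 1.** $F:\mathcal H\to\mathcal H$ is $L$-Lipschitz, with $L>0$.

**Condition 2.** $F$ is pseudomonotone on $D$, where either $D=C$ or $D=\mathcal H$.

**Condition 3.** There are $p\in\mathrm{VI}(C,F)$ and $R>0$ with $\|x_0-p\|\le R$.

Put $B=\{x\in C:\|x-p\|\le3R\}$ and

$$\kappa=\frac1R\,\inf_{x\in B}\ \sup\big\{|\langle Fx,c-x\rangle|:\ c\in D,\ \|c-x\|\le R\big\}. \tag{5}$$

For $D=\mathcal H$ this is simply $\kappa=\inf_{x\in B}\|Fx\|$. Lemma 7 below describes when $\kappa$ can vanish.

Our first method runs in epochs, each with its own anchor $a$.

---

**Algorithm 1**

**Initialization:** Set $\tau=\frac1{4L}$, $\lambda_k=\frac{50}{k+50}$ for $k\ge0$, and $a=x_0$.

**Step 1.** Open an epoch. Set $k=0$, and compute and accept the pair

$$z_0=P_C(a-\tau Fa),\qquad u_0=Fz_0-Fa+\frac{a-z_0}{\tau}.$$

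**Step 2.** With $\lambda=\lambda_{k+1}$, compute

$$t_k=z_k-\tau u_k-\lambda(z_k-a),\qquad w_k=z_k+\lambda a-\tau Ft_k,$$

$$z_{k+1}=P_C\Big(\frac{w_k}{1+\lambda}\Big),\qquad u_{k+1}=Fz_{k+1}+\frac{w_k-(1+\lambda)z_{k+1}}{\tau}.$$

**Step 3.** If

$$\tau\langle Fz_{k+1}-Fz_k,z_{k+1}-z_k\rangle\ge-\frac\lambda4\|z_{k+1}-z_k\|^2, \tag{6}$$

accept $(z_{k+1},u_{k+1})$, increase $k$ by one and go to Step 2. Otherwise replace $a$ by $a-\tau u_k/\lambda_k$ and go to Step 1.

---

Steps 1 and 2 each use one projection and two evaluations of $F$. By Lemma 1, every computed pair satisfies $u_k\in Fz_k+N_C(z_k)$.

The next lemma shows why (6) rarely fails.

**Lemma 4.** *Assume Conditions 1–3 and $\kappa>0$.*

*(a) Let $x\in B$ with $\operatorname{res}(x)\le\delta<\kappa$, and let $y\in C$. There is $y'\in D$ such that*

$$\langle Fx,y'-x\rangle=\max\{0,\langle Fx,y-x\rangle\},\qquad\|y'-y\|\le\frac\delta\kappa\|y-x\|\Big(1+\frac{\|y-x\|}R\Big).$$

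*(b) If $x,y\in B$, $\|x-y\|\le R$ and $\operatorname{res}(x),\operatorname{res}(y)\le\delta$, then*

$$\langle Fy-Fx,y-x\rangle\ge-\frac{6L\delta}{\kappa}\|y-x\|^2.$$

**Proof.** Write $d=y-x$.

(a) Let $s=-\langle Fx,d\rangle$. If $s\le0$, take $y'=y$. Otherwise $0<s\le\delta\|d\|$ by (3).

There is $c\in D$ with $\|c-x\|\le R$ and $\gamma:=\langle Fx,c-x\rangle\ge\kappa R$. For $D=\mathcal H$, take $c=x+RFx/\|Fx\|$. For $D=C$, the supremum in (5) is attained by weak compactness, and (3) excludes a negative sign because $\delta<\kappa$.

Now $y'=y+\frac{s}{s+\gamma}(c-y)$ lies in $D$ and satisfies $\langle Fx,y'-x\rangle=0$. Moreover, $\|y'-y\|\le\frac{s}{\kappa R}(R+\|d\|)$, as required.

(b) For $\delta\ge\kappa/2$, the inequality follows from Lipschitz continuity. Let $\delta<\kappa/2$. If $\langle Fx,d\rangle>0$, pseudomonotonicity gives $\langle Fy,x-y\rangle\le0$. After interchanging $x$ and $y$ if necessary, we may thus assume $\langle Fx,d\rangle\le0$.

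Part (a) gives $y'\in D$ with

$$\langle Fx,y'-x\rangle=0,\qquad\ell:=\|y'-y\|\le\frac{2\delta}{\kappa}\|d\|\le\|d\|.$$

Pseudomonotonicity yields $\langle Fy'-Fx,y'-x\rangle\ge0$. Since $\|y'-x\|\le2\|d\|$,

$$\begin{aligned}\langle Fy-Fx,d\rangle&=\langle Fy'-Fx,y'-x\rangle+\langle Fy-Fy',y'-x\rangle+\langle Fy-Fx,y-y'\rangle\\&\ge-3L\ell\|d\|\ge-\frac{6L\delta}\kappa\|d\|^2.\qquad\square\end{aligned}$$

Within an epoch we use the notation

$$\rho_k=\|z_k-a\|,\qquad h_k=z_k-z_{k+1},\qquad e_k=\tau(Fz_{k+1}-Ft_k),$$

$$g_k=\tau u_k+\lambda_k(z_k-a),\qquad\tilde g_k=\tau u_k+\lambda_{k+1}(z_k-a).$$

**Lemma 5.** *Assume Condition 1. Every accepted pair satisfies*

$$\|g_k\|\le\tfrac14\lambda_k\rho_k. \tag{7}$$

*The step taken from this pair, whether accepted or not, satisfies*

$$\|h_k\|\le\tfrac14\rho_k,\qquad\tau\max\{\|u_k\|,\|u_{k+1}\|\}\le2\lambda_{k+1}\rho_k. \tag{8}$$

*If that step is accepted, then also*

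$$15\|e_k\|^2\le\|\tilde g_k\|^2-\|g_{k+1}\|^2. \tag{9}$$

**Proof.** Since $\lambda_0=1$ and $g_0=\tau(Fz_0-Fa)$, inequality (7) holds for $k=0$. Assume it for $k$, and abbreviate $\lambda=\lambda_{k+1}$, $\rho=\rho_k$, $g=\tilde g_k$, $h=h_k$, $e=e_k$. Step 2 gives $t_k=z_k-g$ and

$$g_{k+1}=h+e,\qquad\|e\|\le\tfrac14\|g-h\|. \tag{10}$$

We have $\lambda_k-\lambda=\lambda_k\lambda/50\le\lambda^2/40$, and hence

$$\|g\|\le\Big(\frac{\lambda_k}4+\lambda_k-\lambda\Big)\rho\le\frac{\lambda\rho}4\Big(1+\frac\lambda8\Big)\le\frac9{32}\lambda\rho. \tag{11}$$

By Lemma 1, $z_k=P_C\big(z_k+\frac{\tau}{1+\lambda}(u_k-Fz_k)\big)$. Nonexpansiveness of $P_C$ now gives

$$(1+\lambda)\|h\|\le\|g+\tau(Ft_k-Fz_k)\|\le\tfrac54\|g\|.$$

As $(1+\lambda/8)(1+\lambda/2)\le1+\lambda$ for $0<\lambda\le1$, it follows that

$$\|h\|\le\frac{5\lambda\rho}{16(1+\lambda/2)}\le\frac\rho4. \tag{12}$$

Also $\|g_{k+1}\|\le\frac54\|h\|+\frac14\|g\|\le2\|g\|$ by (10). Therefore

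$$\tau\|u_k\|\le\|g\|+\lambda\rho\le2\lambda\rho,\qquad\tau\|u_{k+1}\|\le2\|g\|+\tfrac54\lambda\rho\le2\lambda\rho.$$

This proves (8).

Suppose that (6) holds. Since $g-g_{k+1}=\tau(u_k-u_{k+1})+\lambda h$ and $N_C$ is monotone, we get $\langle g-g_{k+1},h\rangle\ge\frac34\lambda\|h\|^2$. Together with (10), this yields

$$\begin{aligned}\|g\|^2-\|g_{k+1}\|^2&=2\langle g-g_{k+1},h\rangle+\|g-h\|^2-\|e\|^2\\&\ge\tfrac32\lambda\|h\|^2+15\|e\|^2,\end{aligned}$$

which contains (9). By the Cauchy–Schwarz inequality,

$$\|g_{k+1}\|^2\le(\|h\|+\|e\|)^2\le\Big(\frac2{3\lambda}+\frac1{15}\Big)\big(\|g\|^2-\|g_{k+1}\|^2\big).$$

The first factor on the right is at most $4/(5\lambda)$. Thus

$$\|g\|^2\ge(1+\tfrac54\lambda)\|g_{k+1}\|^2\ge(1+\tfrac\lambda2)^2\|g_{k+1}\|^2.$$

Using (11) and (12), we obtain

$$\frac4\lambda\|g_{k+1}\|+\|h\|\le\frac{1+\lambda/8+5\lambda/16}{1+\lambda/2}\,\rho\le\rho.$$

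Since $\rho-\|h\|\le\rho_{k+1}$, inequality (7) holds for $k+1$. $\square$

For $n\ge1$, let $x_n$ be the result of the $n$th projection in Algorithm 1, and let $\delta_n$ be the norm of the vector $u$ computed with it. Then $\operatorname{res}(x_n)\le\delta_n$.

**Theorem 1.** *Under Conditions 1–3, $\min_{1\le i\le n}\delta_i\le37LR/\sqrt n$ for all $n\geq1$. If in addition $\kappa>0$, then:*

*(i) for all $n\geq1$,*

$$\min_{1\le i\le n}\delta_i\le\frac{260LR}{n}\Big(1+\frac{50LR}\kappa\Big);$$

*(ii) there is an integer $n_0\geq0$ such that $\delta_n\le260LR/(n-n_0)$ for all $n>n_0$;*

*(iii) $\{x_n\}$ converges strongly to an element of $\mathrm{VI}(C,F)$.*

**Proof.** The argument has four parts.

**Claim 1.** *Stop the algorithm after $n$ projections. Let $k_j$ be the last accepted index in the $j$th epoch, and let $r_j$ be the corresponding value of $\rho_{k_j}$. Then*

$$\sum_jr_j^2\le\tfrac{16}{15}R^2. \tag{13}$$

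*Moreover, $\rho_k\le1.04R$ for every accepted pair, and all $x_n$ lie in $B$.*

For an accepted pair, set $a'=a-\tau u_k/\lambda_k=z_k-g_k/\lambda_k$. By (4) and (7),

$$\|a'-p\|^2-\|a-p\|^2=\|a'-z_k\|^2-\rho_k^2-\frac{2\tau}{\lambda_k}\langle u_k,z_k-p\rangle\le-\frac{15}{16}\rho_k^2.$$

Thus every anchor lies within $R$ of $p$, and $\rho_k^2\le\frac{16}{15}R^2$. Summing over the epochs gives (13). By (8), both $z_k$ and $z_{k+1}$ lie within $R+\frac54\rho_k\le3R$ of $p$.

**Claim 2.** *If $\kappa>0$ and (6) fails, then $\rho_k>\kappa/(48L)$.*

By (8) and Claim 1, Lemma 4(b) applies to $z_k,z_{k+1}$ with $\delta=2\lambda_{k+1}\rho_k/\tau$. The left side of (6) is therefore at least

$$-\frac{12L\rho_k}{\kappa}\lambda_{k+1}\|h_k\|^2.$$

Hence (6) holds whenever $\rho_k\le\kappa/(48L)$.

**Claim 3.** *The residual bounds hold.*

By (7), every accepted pair satisfies

$$\|u_k\|\le\frac{5\lambda_k\rho_k}{4\tau}=\frac{250L\rho_k}{k+50}. \tag{14}$$

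Put $\delta=\min_{1\le i\le n}\delta_i$, so that $\delta(k_j+50)\le250Lr_j$. The $j$th epoch uses at most $k_j+2$ projections. Consequently,

$$50n\delta^2\le\sum_j\delta^2(k_j+50)^2\le250^2\cdot\tfrac{16}{15}L^2R^2,$$

which gives $\delta\le37LR/\sqrt n$.

Now let $\kappa>0$. Claim 2 applies to every epoch except possibly the current one. With (13), we find

$$n\delta\le250L\sum_jr_j\le250L\Big(1.04R+\frac{48L}\kappa\cdot\frac{16}{15}R^2\Big),$$

and (i) follows.

Claim 2 and (13) also show that there are only finitely many epochs. Let $n_0$ be the number of projections made before the last one. Then (14) gives (ii).

**Claim 4.** *If $\kappa>0$ and $a$ is the last anchor, then $z_k\to q:=P_{\mathrm{VI}(C,F)}a$.*

Fix $y\in C$. Since $\operatorname{res}(z_k)\to0$, Lemma 4(a) provides, for large $k$, points $y_k\in D$ with $y_k\to y$ and $\langle Fz_k,y_k-z_k\rangle\ge0$. Hence $\langle Fy_k,y_k-z_k\rangle\ge0$.

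As $Fy_k\to Fy$ strongly, every weak cluster point $z$ of $\{z_k\}$ satisfies $\langle Fy,y-z\rangle\ge0$. By Lemma 2, $z$ is a solution. Therefore

$$\limsup_{k\to\infty}\langle a-q,z_k-q\rangle\le0. \tag{15}$$

Next, $\|g_k\|=O(k^{-1})$ and $\|\tilde g_k-g_k\|=O(k^{-2})$. Inequality (9) gives

$$15\|e_k\|^2\le\|g_k\|^2-\|g_{k+1}\|^2+O(k^{-3}),$$

so $\sum_{k\ge K}\|e_k\|^2=O(K^{-2})$. Thus $\sum_{K\le k<2K}\|e_k\|=O(K^{-1/2})$. Summing over $K=1,2,4,\dots$ shows that $\sum\|e_k\|<\infty$.

Finally, (10) reads

$$z_k-z_{k+1}+e_k=\tau u_{k+1}+\lambda_{k+1}(z_{k+1}-a).$$

Taking the inner product with $z_{k+1}-q$ and using (4), we obtain

$$\begin{aligned}(1+2\lambda_{k+1})\|z_{k+1}-q\|^2\le{}&\|z_k-q\|^2+2\lambda_{k+1}\langle a-q,z_{k+1}-q\rangle\\&+2\|e_k\|\|z_{k+1}-q\|.\end{aligned}$$

The claim follows from (15) and Lemma 3 with $\alpha_k=2\lambda_{k+1}/(1+2\lambda_{k+1})$. $\square$

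**Remark 1.** Algorithm 1 uses neither $R$, $\kappa$ nor a target accuracy. Theorem 1 does not assume weak continuity or differentiability. We have not tried to optimize the constants.

We turn to operators with a zero in $C$. Given $0<\varepsilon\le LR$, set

$$r=\frac{\varepsilon}{48L},\qquad m=\big\lfloor72(R/r)^4\big\rfloor+1,\qquad\eta=\frac r{\sqrt{2m}}.$$

Let $\widehat Fx=Fx/\|Fx\|$ if $Fx\ne0$, and $\widehat Fx=0$ otherwise. To *test* a point $q\in\mathcal H$, compute

$$s_0=q,\qquad s_{i+1}=s_i-\eta\widehat Fs_i\quad(0\le i<m).$$

Call $q$ *stable* if $\|s_i-q\|\le r$ for all $i\le m$. Otherwise let $s$ be the first $s_i$ with $\|s_i-q\|>r$, and define the half-space

$$T(q)=\{x\in\mathcal H:\|s-x\|^2\le\|q-x\|^2+r^2/2\}.$$

A test uses $m$ evaluations and no projection onto $C$.

---

**Algorithm 2**

**Initialization:** Set $\bar z_0=z_0=x_0$ and $N=\lceil4LR/\varepsilon\rceil$.

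**Iterative Steps:** For $k=0,\dots,N-1$, with $\theta_k=2/(k+2)$, do the following.

**Step 1.** Compute

$$y_k=(1-\theta_k)\bar z_k+\theta_kz_k,\qquad w_k=z_k-\theta_k^{-1}(y_k-P_Cy_k).$$

**Step 2.** Set $q_0=w_k$. While $q_i$ is not stable, compute

$$q_{i+1}=P_{T(q_i)\cap Q_i}w_k,\qquad Q_i=\{x:\langle w_k-q_i,x-q_i\rangle\le0\}.$$

Let $z_{k+1}$ be the first stable $q_i$.

**Step 3.** Set $\bar z_{k+1}=(1-\theta_k)\bar z_k+\theta_kz_{k+1}$.

**Output:** $\hat x=P_C\bar z_N$.

---

The projection in Step 2 is onto two half-spaces and has a closed form [21].

**Lemma 6.** *Assume Conditions 1–3 with $D=\mathcal H$ and $Fp=0$.*

*(a) If $q$ is not stable, then $p\in T(q)$ and $\operatorname{dist}(q,T(q))\ge r/4$.*

*(b) If $\bar z$ is a convex combination of stable points lying within $R$ of $p$, then $\|F\bar z\|\le\varepsilon/2$.*

**Proof.** (a) Since $Fp=0$, we have $\langle Fx,x-p\rangle\ge0$ on all of $\mathcal H$. Hence $\|s_{i+1}-p\|^2\le\|s_i-p\|^2+\eta^2$. As $m\eta^2=r^2/2$, this gives $p\in T(q)$. For any $x\in T(q)$, expanding the defining inequality yields

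$$2\|s-q\|\|x-q\|\ge\|s-q\|^2-\tfrac12r^2\ge\tfrac12\|s-q\|^2.$$

Thus $\|x-q\|\ge r/4$.

(b) Suppose that $\phi:=\|F\bar z\|>\varepsilon/2=24Lr$, and put $y=\bar z-12r\widehat F\bar z$. Then $\|Fy-F\bar z\|<\phi/2$, so

$$\|Fy\|\le\tfrac32\phi,\qquad\langle Fy,\bar z-y\rangle\ge6r\phi.$$

Some stable point $q$ in the convex combination therefore satisfies $\langle Fy,q-y\rangle\ge6r\phi$. Note that $\|q-y\|\le2R+12r$ and $r\le R/48$.

Let $\gamma=r^2/R$, so that $\eta\le\gamma\le r$. If $\|s-q\|\le r$ and $\|y'-y\|\le\gamma$, then $\|s-y'\|\le3R$ and

$$\langle Fy',s-y'\rangle\ge6r\phi-2r\|Fy\|-3LR\gamma\ge3r(\phi-Lr)>0.$$

The strict form of pseudomonotonicity gives $\langle Fs,s-y'\rangle>0$. In particular $Fs\ne0$, and the choice $y'=y+\gamma\widehat Fs$ shows that $\langle\widehat Fs,s-y\rangle>\gamma$.

This applies to every point $s_i$ in the test of $q$. Hence

$$\|s_{i+1}-y\|^2\le\|s_i-y\|^2-2\eta\gamma+\eta^2\le\|s_i-y\|^2-\eta\gamma.$$

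Summing over $i$, we get

$$m\eta\gamma\le\|q-y\|^2-\|s_m-y\|^2\le2r\|q-y\|\le6Rr.$$

But $m\eta\gamma=\sqrt{m/2}\,r^3/R>6Rr$, a contradiction. $\square$

**Theorem 2.** *Assume Conditions 1–3 with $D=\mathcal H$ and $Fp=0$, and let $0<\varepsilon\le LR$. Algorithm 2 returns $\hat x\in C$ with*

$$\operatorname{res}(\hat x)\le\|F\hat x\|\le\varepsilon.$$

*It uses at most $4LR/\varepsilon+2$ projections onto $C$ and at most $Nm(1+144R^2/r^2)=O((LR/\varepsilon)^7)$ evaluations of $F$.*

**Proof.** Consider Step 2. We have $Q_0=\mathcal H$. By induction, Lemmas 1 and 6(a) show that each $q_i$ is well defined, $p\in Q_i$ and $\|q_i-w_k\|\le\|p-w_k\|$. Since $q_{i+1}\in Q_i\cap T(q_i)$,

$$\|q_{i+1}-w_k\|^2\ge\|q_i-w_k\|^2+\|q_{i+1}-q_i\|^2\ge\|q_i-w_k\|^2+\frac{r^2}{16}.$$

Step 2 therefore ends after at most $1+16\|w_k-p\|^2/r^2$ tests, and

$$\langle w_k-z_{k+1},p-z_{k+1}\rangle\le0. \tag{16}$$

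Let $f=\frac12d_C^2$ and $b=\nabla f(y_k)$. We have $f(p)=0$ and $\bar z_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$. Smoothness and convexity of $f$ give

$$f(\bar z_{k+1})\le(1-\theta_k)f(\bar z_k)+\theta_k\langle b,z_{k+1}-p\rangle+\tfrac12\theta_k^2\|z_{k+1}-z_k\|^2.$$

By (16), $\langle b,z_{k+1}-p\rangle\le\theta_k\langle z_k-z_{k+1},z_{k+1}-p\rangle$. It follows that

$$\frac{d_C(\bar z_{k+1})^2}{\theta_k^2}+\|z_{k+1}-p\|^2\le\frac{1-\theta_k}{\theta_k^2}d_C(\bar z_k)^2+\|z_k-p\|^2.$$

Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, induction yields

$$\|z_k-p\|\le R,\qquad d_C(\bar z_k)\le\frac{2R}{k+1}\quad(k\ge1).$$

Convexity of $d_C$ now gives $d_C(y_k)\le2\theta_kR$ for $k\geq0$, and so $\|w_k-p\|\le3R$. This proves the evaluation count. The number of projections onto $C$ is $N+1$.

Finally, $\bar z_N$ is a convex combination of the stable points $z_1,\dots,z_N$. By Lemma 6(b),

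$$\|F\hat x\|\le\|F\bar z_N\|+Ld_C(\bar z_N)\le\frac\varepsilon2+\frac{2LR}{N+1}\le\varepsilon.\qquad\square$$

Weak continuity links the two cases.

**Lemma 7.** *Assume Conditions 1–3, and let $F$ be sequentially weakly continuous on $C$. If $\kappa=0$, then there is $q\in B$ with $Fq\perp D-D$. In particular, $Fq=0$ if $D=\mathcal H$ or $C$ has nonempty interior.*

**Proof.** Choose $q_n\in B$ for which the supremum in (5) tends to zero. After passing to a subsequence, $q_n\rightharpoonup q\in B$.

For fixed $c\in D$, the distances $\|c-q_n\|$ are bounded and the segments $[q_n,c]$ lie in $D$. Hence $\langle Fq_n,c-q_n\rangle\to0$. Subtracting these relations for $c,c'\in D$ and using $Fq_n\rightharpoonup Fq$ gives $\langle Fq,c-c'\rangle=0$. $\square$

**Theorem 3.** *Let $F$ be pseudomonotone and $L$-Lipschitz on $\mathcal H$ and sequentially weakly continuous on $C$. Suppose that a solution of (1) lies within $R>0$ of $x_0$. There is a deterministic method which, given $x_0,L,R$ and $0<\varepsilon\le LR$, finds $\hat x\in C$ with $\operatorname{res}(\hat x)\le\varepsilon$ using at most*

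$$\frac{280LR}{\varepsilon}+n_0$$

*projections onto $C$ and $O((LR/\varepsilon)^7)$ evaluations of $F$. The integer $n_0$ depends on the problem but not on $\varepsilon$. If $F$ has no zero in $C$, Algorithm 1 alone meets the projection bound, with two evaluations per projection.*

**Proof.** Take $D=\mathcal H$. First run Algorithm 2 with $4R$ in place of $R$. Abandon this run if an intersection in Step 2 is empty or if the evaluation count of Theorem 2 is exceeded. The run uses at most $16LR/\varepsilon+2$ projections.

If it returns a point with $\|F\hat x\|\le\varepsilon$, stop. Otherwise run Algorithm 1 until $\delta_n\le\varepsilon$.

If $\kappa=0$, Lemma 7 gives a zero of $F$ in $C$ within $4R$ of $x_0$. Theorem 2 then shows that the first run succeeds, and we may take $n_0=0$.

If $\kappa>0$, Theorem 1(ii) bounds the second run by $260LR/\varepsilon+n_0+1$ projections. The first assertion of Theorem 1 also bounds its length by $O((LR/\varepsilon)^2)$. Adding the costs proves both estimates.

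For the last statement, note that $\kappa>0$ by Lemma 7. $\square$

## 4. Worst-case examples

We now examine the sharpness of these bounds. Let $\mathcal H$ be infinite dimensional and $x_0=0$.

A *method* is a deterministic rule that accesses the problem only through values of $F$ and $P_C$. It may query arbitrary points and may know $L$ and $R$. Whatever answers it receives, it makes finitely many evaluations before each projection, with no bound on their number. It announces a point $\hat x_n$ between its $n$th and $(n+1)$st projections.

**Theorem 4.** *Let $L,R>0$ and $\sigma\ge0$. Let $\beta_1\ge\beta_2\ge\dots>0$ satisfy $\sum\beta_k^2\le R^2/8$. For every method and each of the cases below, there is a problem with an $L$-Lipschitz, sequentially weakly continuous operator and a solution $p$ with $\|p\|\le R$. The stated bound holds for all $n$ with $\hat x_n\in C$.*

*(a) $F$ is monotone, $\kappa\ge\sigma$, and $\operatorname{res}(\hat x_n)\ge L\beta_{n+1}/\sqrt{2(n+1)}$.*

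*(b) $F$ is monotone, $Fp=0$, and $\|F\hat x_n\|\ge L\beta_{n+1}/(2\sqrt{n+1})$.*

*(c) $F$ satisfies (2), $\kappa\ge\sigma=\|Fp\|$, and $\operatorname{res}(\hat x_n)\ge L\beta_{n+1}/\sqrt2$.*

*Here $\kappa$ may be computed with either choice of $D$.*

**Proof.** For an orthonormal family $e,v_1,w_1,v_2,w_2,\dots$, write $\xi_k=\langle x,v_k\rangle$ and $\zeta_k=\langle x,w_k\rangle$. Define the constants $\xi_0=\zeta_0=\beta_0:=\beta_1$. All three problems have the form

$$C=\{x:\langle x,e\rangle\ge0,\ \xi_k=\zeta_k\ \forall k\ge1\},$$

$$Fx=\sigma e+L\sum_{k\ge1}\phi_k(\zeta_{k-1},\xi_k)v_k+L\sum_{k\ge2}\psi_k(\zeta_{k-1},\xi_k)w_{k-1},$$

where $\phi_k(0,0)=\psi_k(0,0)=0$. The projection is

$$P_Cx=x+\max\{0,-\langle x,e\rangle\}e-\tfrac12\sum_{k\geq1}(\xi_k-\zeta_k)(v_k-w_k).$$

Taking $c=x+Re$ in (5) shows that $\kappa\ge\sigma$. In each example below, $F$ is bounded on bounded sets and each of its coordinates depends continuously on at most two coordinates of $x$. Hence $F$ is sequentially weakly continuous.

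We choose the family while the method runs. Fix $e$ and $v_1$ at the start. When the $j$th projection is requested, choose $w_j$ and $v_{j+1}$ orthogonal to all earlier vectors of the family and to all points queried or announced so far, including the present query.

By the two formulas above, every answer involves only vectors already chosen. The answers thus agree with a single problem. If $\hat x_n\in C$, its coordinates satisfy

$$\xi_k=\zeta_k=0,\quad\forall k\ge n+1. \tag{17}$$

We shall also use that $\operatorname{res}(x)\ge|\langle Fx,d\rangle|/\|d\|$ for every nonzero $d\in\operatorname{span}\{v_k+w_k\}$. This follows from (3), since $x\pm d\in C$ for $x\in C$.

**Example 1** (case (a)). Let $\omega_{2j}=1$ and $\omega_{2j-1}=\beta_j/\beta_{j-1}$, and put

$$\phi_k=\omega_k\zeta_{k-1},\qquad\psi_k=-\omega_k\xi_k.$$

Then $F$ is affine, and its linear part is skew-symmetric with norm at most $L$. On $C$,

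$$\langle Fx,v_k+w_k\rangle=L(\omega_k\xi_{k-1}-\omega_{k+1}\xi_{k+1}).$$

All these numbers vanish at $p=\sum_j\beta_j(v_{2j}+w_{2j})$, so $p$ is a solution.

Take $d=\sum_{j=1}^{n+1}(v_{2j-1}+w_{2j-1})/\beta_j$. Telescoping and (17) give $\langle F\hat x_n,d\rangle=L$. Since $\|d\|\le\sqrt{2(n+1)}/\beta_{n+1}$, this proves (a).

**Example 2** (case (b)). Use $\sigma=0$, let $\omega_k=\beta_k/\beta_{k-1}$, and put

$$\phi_k=\tfrac12(\xi_k-\omega_k\zeta_{k-1}),\qquad\psi_k=-\omega_k\phi_k.$$

The linear part of $F$ consists of symmetric positive semidefinite blocks of norm at most $L$. The point $p=\sum_k\beta_k(v_k+w_k)\in C$ is a zero of $F$.

Telescoping and (17) give

$$\sum_{k=1}^{n+1}\frac{\langle F\hat x_n,v_k\rangle}{\beta_k}=-\frac L2.$$

The Cauchy–Schwarz inequality proves (b).

**Example 3** (case (c)). With $t^+=\max\{t,0\}$, put

$$\phi_k=-\min\{\zeta_{k-1}^+,(2\beta_k-\xi_k)^+\},\qquad\psi_k=0.$$

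The functions $\phi_k$ are $1$-Lipschitz and use disjoint sets of coordinates, so $F$ is $L$-Lipschitz. The point $p=2\sum_k\beta_k(v_k+w_k)$ satisfies $Fp=\sigma e$ and is a solution.

At any solution $p'$, all $\phi_k$ vanish and $\sigma\langle p',e\rangle=0$. Induction on $k$ then gives $\langle p',v_k\rangle\ge2\beta_k$. At any point $x$ we have $\phi_k\le0$, with $\phi_k=0$ unless $\xi_k<2\beta_k$. Every term of $\langle Fx,x-p'\rangle$ is therefore nonnegative for $x\in C$, which proves (2).

By (17), there is a first index $k$ with $1\le k\le n+1$ at which $\hat x_n$ has $\xi_k<\beta_k$. For this index, $\zeta_{k-1}\ge\beta_{k-1}\ge\beta_k$. Hence $|\phi_k|\ge\beta_k\ge\beta_{n+1}$, and the choice $d=v_k+w_k$ proves (c). $\square$

**Remark 2.** The examples lead to the following conclusions.

1. For a given $n$, take $\beta_1=\dots=\beta_{n+1}=R/(4\sqrt{n+1})$, followed by a small tail. Cases (a) and (b) give lower bounds of order $LR/n$. Thus Theorem 1(i) is optimal up to an absolute constant when $\kappa\ge LR$. The same is true of the projection count in Theorem 2 for the criterion $\|F\hat x\|\le\varepsilon$.

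2. With $\beta_k$ proportional to $1/(\sqrt k\log(k+1))$, case (a) gives a single problem on which the residual is at least a constant times $1/(n\log n)$. A method that depends on $\varepsilon$ can be run successively with $\varepsilon=2^{-j}LR$. Hence the exponent $1$ in Theorem 3 cannot be lowered, even with constants that depend on the problem.

3. The same sequence in case (c) gives a single problem with residual at least a constant times $1/(\sqrt n\log n)$. This happens both with an active constraint ($\sigma>0$) and with a feasible zero ($\sigma=0$). No analysis based on (2) alone can therefore give the bound of Theorem 3.

4. We do not know whether $n_0$ can be removed from Theorem 3, giving a bound $O(LR/\varepsilon)$ uniformly over the class. Also, the evaluation count of Algorithm 2 is a polynomial of high degree, and we make no claim about its practical efficiency.
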